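# How Many Peer Genes Does a Rank Aggregator Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Huang's Peer Reinforced Ranker learns its score from all $n$ genes and attains the optimal error exponent as the number of genes, and then the number of lists, tends to infinity. We determine how far this dependence on other genes can be reduced. The lists are independent and identically distributed, and a known fraction $d$ of the genes is differentially expressed. A classifier scores each gene by an arbitrary function of its own ranks and those of $m$ peer genes, and selects the top $dn$.

For sufficiently weak signals, of size at most $\varepsilon$, we find a sharp transition at $m+1=1/d$. This holds for $d<1/2$ under a monotone likelihood ratio, and for $d<0.146$ under stochastic dominance alone. Below the transition we compute the worst-case fraction of the exponent that must be lost, up to $O(\varepsilon)$. At the transition the fraction is of order $\varepsilon$. Above it, one panel of peers shared by all genes attains the optimal exponent exactly. If each gene instead consults its own $m$ neighbours, the fraction lost is of order $\varepsilon^6/m$ and is never zero.

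For $d<1/2$ and monotone models with densities bounded below, we also treat signals that are not weak. A finite panel is still exactly optimal, and neighbours lose a fraction of order $1/(m+1)$.

# Chapter 1. Introduction

Studies of differentially expressed (DE) genes are often combined through ranks, since their measurements may not be comparable. Huang [9] analysed this problem for $J$ ranked lists of $n$ genes. Her PR-Ranker estimates, from all the genes, the probability that a gene of a given rank is DE. Its error decays in $J$ at the rate of a classifier that knows the underlying distributions. She also proved that a fixed additive score, such as Borda's, has a worse rate unless it matches those distributions.

The rate therefore cannot be improved, but the information used to reach it might be. One result learns from every gene. The other excludes only additive scores that learn from none. We ask what happens in between, allowing any score at all.

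Take $d=0.05$, the value in Huang's simulations, and let the signals be sufficiently weak. The best score based on a gene's own ranks guarantees about 81% of the optimal exponent, and each peer adds about one percentage point. A shared panel of 20 genes is exactly optimal, and no panel of 19 is. If the peers are a gene's neighbours rather than a shared panel, no finite number is exactly optimal.

Ranks are always taken among all $n$ genes, and the last step always compares all $n$ scores. What we count is the number of genes whose ranks enter one score.

# Chapter 2. Review of Existing Methods

## 2.1 Rank-Based List Aggregation

Borda's count, its truncated version and the median rank use only a gene's own ranks, so they have $m=0$. Theorem 3.6.8 of [9] shows that the additive ones are suboptimal, without quantifying the gap. PR-Ranker can be viewed as using a panel of all $n$ genes.

## 2.2 Tests with Unknown Distributions

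Chernoff [3] found the optimal exponent for two known distributions. Hoeffding [7] showed that an optimal tradeoff of exponents is attainable when only the null distribution is known. Gutman [6] studied labelled training sequences. Boroumand and Guillén i Fàbregas [1] showed that, with one hypothesis known, a finite training ratio suffices for their classifier to attain the optimal tradeoff.

The closest work concerns outlying sequences. Li, Nitinawarat and Veeravalli [10] showed that, with both distributions unknown, no test on three sequences is universally optimal. Their test approaches the optimal exponent as the number of sequences grows. Geiger, Koch, Mihaljević and Toller [5] attain that exponent with a growing number of sequences and a vanishing fraction of outliers. For a positive fraction they attain it in a weaker, "typical" sense.

### Discussion

Two features separate rank aggregation from these problems. The mixture of the two classes is uniform, and the cutoff is calibrated by selecting $dn$ genes. To our knowledge, neither the transition at $1/d$ nor the gap between panels and neighbours was known.

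We borrow two ideas. Measuring a rule by the fraction of the optimal exponent that it guarantees, and weighting likelihoods accordingly, is due to Feder and Merhav [4]. Our cycles of models parallel the link between preference cycles and integrability in consumer theory [8, 11].

# Chapter 3. Theoretical Analysis

## 3.1 General Setup of the Problem

Fix $0<d<1/2$. A uniformly random set of $dn$ genes is DE and has label 1. The other genes have label 0. Given the labels, the statistics of all genes in all $J$ lists are independent, with one distribution for each class.

Transforming a statistic by the distribution function of the mixture leaves its rank unchanged. The transformed statistic has density
$$f_1^h=1+(1-d)h\quad\text{or}\quad f_0^h=1-dh$$
on $[0,1]$, according to its label. A *model* is a nonzero continuous $h$ such that both densities are positive, $\int_0^1h=0$, and $\int_0^uh\ge0$ for all $u$. These are the models of Assumption 3.5.1 in [9], the last condition being stochastic dominance. A model is *monotone* if $h$ is nonincreasing. We use three convex classes:

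- $\mathcal M_2(\varepsilon)$ contains all models with $\|h\|_\infty\le\varepsilon$.
- $\mathcal M_1(\varepsilon)$ contains the monotone members of $\mathcal M_2(\varepsilon)$.
- $\mathcal N(K)$, for $K>1$, contains the monotone models with $f_0^h,f_1^h\ge1/K$.

Let $R_i^j$ be the rank of gene $i$ in list $j$. Put $X_i^j=(R_i^j-\Gamma_i^j)/n$, where the $\Gamma_i^j$ are independent uniforms on $(0,1)$. The vector $X_i\in[0,1]^J$ determines the ranks of gene $i$.

A *rule* is an extended-real Borel function $S(x,y)$, which may depend on $n$, $J$, $d$ and the class. Gene $i$ receives the score $S(X_i,y)$, and the top $dn$ genes are selected, with ties broken at random. There are two designs:

- In a **panel rule**, $y=(X_1,\dots,X_m)$ for every gene.
- In a **neighbour rule**, $y=(X_{i+1},\dots,X_{i+m})$, with indices modulo $n$.

Let $\mathcal L_{n,J}(h)$ be the expected fraction of misclassified genes, and put
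$$E(h)=\liminf_{J\to\infty}-\frac1J\log\limsup_{n\to\infty}\mathcal L_{n,J}(h).$$
The optimal exponent, written $-\rho$ in [9], is the Chernoff information
$$C(h)=\max_{0\le\theta\le1}B_\theta(f_1^h,f_0^h),\qquad B_\theta(f,f')=-\log\int f^\theta f'^{\,1-\theta}.$$
The *shortfall* on a class $\mathcal M$ is
$$\Delta=\inf_S\ \sup_{h\in\mathcal M}\Big(1-\frac{E(h)}{C(h)}\Big).$$
We write $\Delta_{\rm pan}$ and $\Delta_{\rm nb}$ for the two designs.

## 3.2 Main Results

**Theorem 3.2.1.** *Let $\tau\in\{1,2\}$, $0<d<1/2$ and $4\tau d(1-d)<1$. There are $\varepsilon_0,c,A>0$, depending only on $d$, such that the following hold on $\mathcal M_\tau(\varepsilon)$ for all $0<\varepsilon\le\varepsilon_0$ and $m\ge0$.*

1. *If $m+1<1/d$, both shortfalls lie in $[\sigma,\sigma+A\varepsilon]$, where $\sigma=2\tau d\,(1-(m+1)d)$.*
2. *If $m+1=1/d$, both shortfalls lie in $[c\varepsilon,A\varepsilon]$.*
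3. *If $m+1>1/d$, a single panel rule has $E(h)=C(h)$ for every $h$ in the class, whereas*
$$c\,\varepsilon^6/m\le\Delta_{\rm nb}\le A\,\varepsilon^6/m.$$

Thus the smallest exactly optimal panel has $\lfloor1/d\rfloor$ genes. The condition $4\tau d(1-d)<1$ is automatic for $\tau=1$. For $\tau=2$ it reads $d<(2-\sqrt2)/4$.

**Theorem 3.2.2.** *Let $0<d<1/2$ and $K>1$. There are $m_0,c,A>0$, depending only on $d$ and $K$, such that the following hold on $\mathcal N(K)$. For $m\ge m_0$, a single panel rule has $E(h)=C(h)$ for every $h$. For every $m\ge0$,*
$$\frac c{m+1}\le\Delta_{\rm nb}\le\frac A{m+1}.$$

## 3.3 Motivation

Each model $h$ induces a cutoff for the score. Suppose a DE gene under $h$ is hard to tell from a non-DE gene under $g$. A good rule must then give $h$ a lower cutoff than $g$. A cycle of such requirements cannot be met.

When the peers are non-DE, the squared $L^2$ distance between the two situations is
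$$\|(1-d)h+dg\|^2+md^2\|h-g\|^2=(1-d)\|h\|^2+d\|g\|^2+\gamma\|h-g\|^2,\tag{3.1}$$
where
$$\gamma=d\,((m+1)d-1).$$
For weak signals and $\|h\|=\|g\|$, optimality needs this distance to be at least $\|h\|^2$. So $\gamma<0$ produces cycles of length two.

For $\gamma>0$ these disappear, but long cycles survive at higher order. A panel escapes them, because its cutoffs can depend on the panel's data and need only be consistent among models that fit those data.

## 3.4 Notations

Norms and inner products are those of $L^2[0,1]$, and $D$ is relative entropy. The constants $c,A>0$ may change from line to line. They and the $O(\cdot)$ terms depend only on $d$, and also on $K$ for Theorem 3.2.2. For Theorem 3.2.1 we always take $\varepsilon$ small enough in terms of $d$.

For a scalar $x$, put $f_1=1+(1-d)x$, $f_0=1-dx$ and $e_\theta(x)=f_1^{\theta-1}f_0^{-\theta}$. For $\theta$ near $1/2$, define
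$$v_\theta(x)=\frac{1-e_\theta(x)}{1-d-\theta}=x+b_2(\theta)x^2+b_3(\theta)x^3+O(x^4).$$
Let $V(\theta,h)=\int_0^1\int_0^{h(u)}v_\theta(x)\,dx\,du$.

For a nonzero mean-zero function $k$, let $\theta_k$ be the maximizer defining $C(k)$. Put $M_j=\int k^j$, $\mu=M_3/M_2$, and
$$\Omega_k(\delta)=\langle\delta,\,1-e_{\theta_k}(k)\rangle.$$
For weak signals, $\Omega_k(\delta)=(1-d-\theta_k)\langle\delta,v_{\theta_k}(k)\rangle$, and the prefactor is at least $c$.

Whenever a pair $h,g$ is fixed, we write
$$k=\tfrac{h+g}2,\quad\delta=\tfrac{h-g}2,\quad\theta=\theta_k,\quad N=\|h\|^2+\|g\|^2,\quad\bar C=\theta C(h)+(1-\theta)C(g).$$
Monotone models satisfy $\langle h,g\rangle\ge0$ by Chebyshev's integral inequality. Hence
$$\|h-g\|^2\le\tau N\quad\text{on }\mathcal M_\tau(\varepsilon).\tag{3.2}$$

In the *ideal experiment*, genes are independent and each is DE with probability $d$. A gene with label $a$ has $J$ independent coordinates with density $f_a^h$. Let $P_{h,a}$ be the law of $(x,y)$ in this experiment, given that the scored gene has label $a$. We write $f(x)$ for $\prod_jf(x^j)$.

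## 3.5 Proposed Classifier

Let $\mathcal G_J$ consist of the first $J$ members of a sequence that is dense in the class for the supremum norm. Given a target fraction $\kappa$, put
$$p_h(y)=\prod_{i=1}^m\big(df_1^h(y_i)+(1-d)f_0^h(y_i)\big),\qquad L_{h,a}=e^{J\kappa C(h)}f_a^h(x)\,p_h(y).$$

The classifier also uses an *order* $t_y(h)\in\mathbb R$, chosen below. For neighbour rules the order must not depend on $y$. Call $h\in\mathcal G_J$ *accepted* if $L_{h,1}\ge L_{g,0}$ for every $g\in\mathcal G_J$ with $t_y(g)\le t_y(h)$. The score is
$$S(x,y)=\max\{t_y(h):h\text{ is accepted}\},\qquad\max\emptyset=-\infty.\tag{3.3}$$

## 3.6 Proof of Theorems 3.2.1 and 3.2.2

### Proof Outline

Part I reduces upper bounds on the shortfall to choosing an order, and lower bounds to finding a cycle. Part II chooses the orders. Part III constructs the cycles. Three calculations are deferred to the appendix.

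### Part I: Orders and Cycles

**Lemma 3.6.1.** *Fix $h$, $J$ and $r$. As $n\to\infty$, the joint law of the labels and vectors $X_i$ of $r$ given genes converges in total variation to that of the ideal experiment.*

The proof is in Section A.1. A *cutoff* means a function of $y$ for panel rules and a constant for neighbour rules. In both cases it is the same for all genes.

**Lemma 3.6.2.** *Let $\ell_h(t)=dP_{h,1}(S<t)+(1-d)P_{h,0}(S\ge t)$. For fixed $J$, every cutoff satisfies $\mathcal L_{n,J}(h)\le2\ell_h(t)+o(1)$. If scores are paired lexicographically with their uniform tie-breakers, some cutoff $t_h$ satisfies $\mathcal L_{n,J}(h)\ge\ell_h(t_h)-o(1)$.*

*Proof.* The selected set and $G=\{i:S_i\ge t\}$ are nested. The selected set has equally many false positives and false negatives, so it makes at most twice as many errors as $G$. Lemma 3.6.1 gives the first claim.

For the second, choose $t_h$ so that $S\ge t_h$ has ideal probability $d$, conditionally on $y$ in the panel case. Apply Lemma 3.6.1 to the genes entering two scores. For all but $O(n)$ pairs, the two centred indicators of membership in $G$ are asymptotically uncorrelated. Hence $|G|/n\to d$ in mean square, uniformly in $S$. The nested sets therefore differ by $o(n)$ genes on average. ∎

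**Proposition 3.6.3.** *The rule (3.3) has $E(h)\ge\kappa C(h)$ throughout the class if, uniformly over $h,g\in\mathcal G_J$,*
$$H(h,g):=\int\mathbf 1\{t_y(h)\ge t_y(g)\}\min(L_{h,1},L_{g,0})\,dx\,dy\le e^{o(J)}.$$

*Proof.* For $h\in\mathcal G_J$, use the cutoff $t_y(h)$. If $S<t_y(h)$, then $L_{h,1}<L_{g,0}$ for some $g$ with $t_y(g)\le t_y(h)$. If $S\ge t_y(h)$, then $L_{g,1}\ge L_{h,0}$ for some $g$ with $t_y(g)\ge t_y(h)$. Since $P_{h,a}$ has density $e^{-J\kappa C(h)}L_{h,a}$, both error probabilities are at most $Je^{-J\kappa C(h)}\max H$.

For a general $h$, use the cutoff of a member of the dense sequence within $\eta$ of $h$. Probabilities change by a factor of at most $e^{A(m+1)\eta J}$. Apply Lemma 3.6.2 and let $\eta\to0$. ∎

**Proposition 3.6.4.** *Let $h_1,\dots,h_L$ be models, with $h_{L+1}=h_1$. Let $q_l,w_l$ be positive continuous densities such that, for every $l$,*
$$I_l:=D(q_l\|f_1^{h_l})+mD(w_l\|f_0^{h_l})\le\kappa C(h_l),$$
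$$I_l':=D(q_l\|f_0^{h_{l+1}})+mD(w_l\|f_0^{h_{l+1}})\le\kappa C(h_{l+1}).$$
*Then every neighbour rule has $E(h_l)\le\kappa C(h_l)$ for some $l$. If the $w_l$ are all equal, so does every panel rule.*

*Proof.* Under $W_l$, let the coordinates of $x$ have density $q_l$ and those of $y$ have density $w_l$, all independently. Fix $n$ and $J$. The cutoffs $t_{h_l}$ cannot increase strictly around the cycle. So for some $l$, the event $t_{h_l}\ge t_{h_{l+1}}$ has $W_l$-probability at least $1/L$. For neighbours this holds because the cutoffs are constants. For panels it holds because the law of $y$ does not depend on $l$.

One of the events $\{S<t_{h_l}\}$ and $\{S\ge t_{h_{l+1}}\}$ thus has $W_l$-probability at least $1/(2L)$. Consider the first. Under $P_{h_l,1}$, all peers are non-DE with probability $(1-d)^m$. The log-likelihood ratio of $W_l$ to this conditional law has mean $JI_l$ under $W_l$, and variance linear in $J$. Chebyshev's inequality and a change of measure give
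$$P_{h_l,1}(S<t_{h_l})\ge e^{-JI_l-o(J)},$$
uniformly in $n$. The second event is treated in the same way, using $P_{h_{l+1},0}$ and $I_l'$.

By Lemma 3.6.2, one of the $L$ models has a correspondingly large loss. The same model occurs for infinitely many $n$, and then for infinitely many $J$. ∎

**Lemma 3.6.5.** *Consider nonzero continuous mean-zero functions bounded by $\varepsilon$, with values in a fixed compact interval containing $0$ on which $f_0,f_1>0$. The following hold, with constants depending on $d$ and the interval.*

*(a) For densities $\phi_i$ of the form $f_a^h$ and probability weights $\pi_i$, put $Q=\frac12\sum_{i<j}\pi_i\pi_j\|\phi_i-\phi_j\|^2$. Then*
$$\frac Q{1+\varepsilon}\le-\log\int\prod_i\phi_i^{\pi_i}\le(1+A\varepsilon)Q.$$

*(b) We have $c\le\theta_k\le1-c$, and $\theta_k=\frac12+c_0\mu+O(\varepsilon^2)=\frac12+O(\varepsilon)$ for a constant $c_0$. For any $h$ and $k$,*
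$$\|k\|\,|\theta_k-\theta_h|\le A\varepsilon\|h-k\|.$$

*(c) For a pair $h,g$ with nonzero midpoint, and $\nu=2\theta(1-\theta)e^{C(k)}$,*
$$B_\theta(f_1^h,f_0^g)-\bar C\ge\nu\,\Omega_k(\delta)-\big(\tfrac12d(1-d)+A\varepsilon\big)\|\delta\|^2.$$

*(d) For any $h$ and $k$, let $q\propto(f_1^k)^{\theta_k}(f_0^k)^{1-\theta_k}$. Then*
$$D(q\|f_1^h)-C(h)\le(1-\theta_k)e^{C(k)}\Omega_k(h-k)+A\|h-k\|^2,$$
$$D(q\|f_0^h)-C(h)\le-\theta_ke^{C(k)}\Omega_k(h-k)+A\|h-k\|^2.$$

The proof is in Section A.2. Proposition 3.6.4 with $L=1$, $w_1=f_0^h$, and $q_1$ as in (d) with $k=h$, shows that $E(h)\le C(h)$ for every rule.

### Part II: Upper Bounds on the Shortfall

Bound the minimum in $H$ by $L_{h,1}^\theta L_{g,0}^{1-\theta}$. Expand the mixtures using $(s+s')^\theta\le s^\theta+s'^\theta$. This gives
$$H(h,g)\le\sum_{a,b\in\{0,1\}^m}e^{J(\kappa\bar C-\Lambda(a,b))},\tag{3.4}$$
where
$$\Lambda(a,b)=B_\theta(f_1^h,f_0^g)+\sum_{i=1}^mB_\theta(f_{a_i}^h,f_{b_i}^g).$$
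Also $H(h,g)=0$ unless $t_y(h)\ge t_y(g)$ for some $y$, so we assume this inequality.

For Theorem 3.2.1, each order we use is $(1+O(\varepsilon))$ times $\|h\|^2/2$. Consequently
$$\|h\|^2\ge\|g\|^2-A\varepsilon N.\tag{3.5}$$
By Lemma 3.6.5, $B_\theta(f,f')=(1+O(\varepsilon))\|f-f'\|^2/8$ and $\bar C=(1+O(\varepsilon))N/16$.

**Unequal labels.** Put $Q_+=\|(1-d)h+dg\|^2$ and $Q_-=\|dh+(1-d)g\|^2$. If $a\ne b$, then
$$8\Lambda\ge(1-A\varepsilon)\big(Q_++\min(Q_+,Q_-)\big).$$
By (3.5), $Q_+-Q_-=(1-2d)(\|h\|^2-\|g\|^2)\ge-A\varepsilon N$. By (3.2) and the condition on $d$,
$$Q_++Q_-=N-2d(1-d)\|h-g\|^2\ge(\tfrac12+c)N.$$
Hence $\Lambda\ge\bar C$. It remains to treat $a=b$, where every peer has $\|f_{a_i}^h-f_{a_i}^g\|\ge d\|h-g\|$.

**The case $m+1\le1/d$.** Take $t(h)=\|h\|^2/2$. Here $\gamma\le0$, so (3.1) and (3.2) give
$$8\Lambda\ge(1-A\varepsilon)(\tfrac12+\tau\gamma)N.$$
Thus $\kappa=1+2\tau\gamma-A\varepsilon$ is attained in both designs. This proves the upper bounds in parts 1 and 2.

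**Neighbours with $m+1>1/d$.** Lemma 3.6.5(a) and (c) give
$$\Lambda-\bar C\ge\nu\,\Omega_k(\delta)+(\gamma/2-Am\varepsilon)\|\delta\|^2.\tag{3.6}$$
Moreover $\gamma\ge cm$, because $\gamma/m$ is positive and increasing in this range.

Let $b_j=b_j(1/2)$ and $\beta=c_0b_2'(1/2)/6$. Choose the order
$$t=\frac{M_2}2+\frac{b_2M_3}3+\frac{b_3M_4}4+\beta\frac{M_3^2}{M_2}.$$
Its $L^2$ gradient is
$$\nabla t(k)=(1-2\beta\mu^2)k+(b_2+6\beta\mu)k^2+b_3k^3.$$
Lemma 3.6.5(b) gives $b_2(\theta)=b_2+6\beta\mu+O(\varepsilon^2)$ and $b_3(\theta)=b_3+O(\varepsilon)$. Since $|\mu|\le\varepsilon$,
$$\|\nabla t(k)-(1-2\beta\mu^2)v_\theta(k)\|\le A\varepsilon^3\|k\|.$$

The second derivative of $t-M_2/2$ in direction $\delta$ is $O(\varepsilon\|\delta\|^2)$. For the term $M_3^2/M_2$ this follows from the quotient rule and
$$|M_3|\le\varepsilon M_2,\quad|M_3'|\le3\varepsilon\|k\|\|\delta\|,\quad|M_3''|\le6\varepsilon\|\delta\|^2,\quad|M_2'|\le2\|k\|\|\delta\|.$$
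The segment from $g$ to $h$ avoids zero by convexity of the class. Therefore
$$0\le t(h)-t(g)=2\langle\nabla t(k),\delta\rangle+O(\varepsilon\|\delta\|^2),$$
and so $\Omega_k(\delta)\ge-A\varepsilon^3\|k\|\|\delta\|-A\varepsilon\|\delta\|^2$. Substituting into (3.6),
$$\Lambda-\bar C\ge cm\|\delta\|^2-A\varepsilon^3\|k\|\|\delta\|\ge-A\varepsilon^6\bar C/m.$$
This proves the upper bound on $\Delta_{\rm nb}$ in part 3.

**Panels with $m+1>1/d$.** We may take $m=\lfloor1/d\rfloor$ and ignore any further peers. Set $\kappa=1$.

Among the densities $f_a^h$ with $h\in\mathcal G_J$ and $a\in\{0,1\}$, let $1+\xi$ maximize the likelihood of the first peer $y_1$. Its two possible explanations are
$$k_0=-\xi/d,\qquad k_1=\xi/(1-d),$$
since $f_a^{k_a}=1+\xi$. Both are bounded by $\varepsilon/d$. Let $h^*$ be whichever of $k_0,k_1$ is nearer to $h$, and define
$$t_y(h)=V(\theta_{h^*},h).$$

Split the integral $H$ according to the at most $2J$ values of $\xi$. Fix a value with $t_y(h)\ge t_y(g)$, and fix labels $a=b$. Put $\alpha=a_1$ and
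$$R^2=\|h-k_\alpha\|^2+\|g-k_\alpha\|^2\ge2\|\delta\|^2.$$
We claim that
$$\Omega_k(\delta)\ge-A\varepsilon R^2.\tag{3.7}$$

Suppose first that $h^*=g^*$, and write $\theta^*=\theta_{h^*}$. Then $\|k-h^*\|\le R$, and
$$0\le V(\theta^*,h)-V(\theta^*,g)=2\langle\delta,v_{\theta^*}(k)\rangle+O(\varepsilon\|\delta\|^2).$$
Lemma 3.6.5(b) gives $\|v_\theta(k)-v_{\theta^*}(k)\|\le A|\theta-\theta^*|\,\|k\|\le A\varepsilon R$. This proves (3.7).

Suppose instead that $h^*\ne g^*$. Then one of $h,g$ is at distance at least $\|k_0-k_1\|/2\ge\|k_\alpha\|/2$ from $k_\alpha$. Hence $\|k_\alpha\|\le2R$ and $N\le18R^2$. By (3.5),
$$\langle\delta,v_\theta(k)\rangle=\tfrac14(\|h\|^2-\|g\|^2)+O(\varepsilon N)\ge-A\varepsilon R^2,$$
which proves (3.7) again.

By the choice of $\xi$, for any $0<\lambda\le1/2$,
$$f_\alpha^h(y_1)^\theta f_\alpha^g(y_1)^{1-\theta}\le f_\alpha^h(y_1)^{(1-\lambda)\theta}f_\alpha^g(y_1)^{(1-\lambda)(1-\theta)}f_\alpha^{k_\alpha}(y_1)^\lambda.$$
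Integrate the right side using Lemma 3.6.5(a). The first peer now contributes at least
$$(1-2\lambda)(1-A\varepsilon)\,d^2\|\delta\|^2/2+c\lambda R^2$$
to the exponent $\Lambda$. Take $\lambda=\min\{1/2,\gamma/(4d^2)\}$. With this modified exponent, (3.6) and (3.7) give
$$\Lambda-\bar C\ge(\gamma/4-A\varepsilon)\|\delta\|^2+(c\lambda-A\varepsilon)R^2\ge0.$$
Thus $H\le2J\cdot4^m$, and the panel rule is exactly optimal.

**The class $\mathcal N(K)$.** Here $\varepsilon$ is simply a constant. Since $\langle h,g\rangle\ge0$, we have $\|f_a^h-f_b^g\|\ge d\|h-g\|$ for all labels $a,b$.

For neighbours, take $t\equiv0$. Lemma 3.6.5 gives, for large $m$,
$$\Lambda-\bar C\ge(cm-A)\|\delta\|^2-A\|k\|\|\delta\|\ge-A\bar C/m.$$
For bounded $m$, the bound $\Delta_{\rm nb}\le1$ suffices.

For panels, let $k^*$ maximize $p_h(y)$ over $\mathcal G_J$, and take $t_y(h)=\Omega_{k^*}(h)$ and $\kappa=1$. Fix a value of $k^*$ with $t_y(h)\ge t_y(g)$, and put $R^2=\|h-k^*\|^2+\|g-k^*\|^2$. Lemma 3.6.5(b) gives
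$$\|e_\theta(k)-e_{\theta_{k^*}}(k^*)\|\le A\|k-k^*\|.$$
Since $\Omega_{k^*}(\delta)\ge0$, part (c) of that lemma yields $B_\theta(f_1^h,f_0^g)-\bar C\ge-AR^2$.

Where $k^*$ is the maximizer, $p_h^\theta p_g^{1-\theta}\le p_h^{\theta/2}p_g^{(1-\theta)/2}p_{k^*}^{1/2}$. Expand the mixtures and apply Lemma 3.6.5(a). The integral of the right side is at most $8^me^{-cmJR^2}$. Hence $H\le J\,8^m$ once $cm\ge A$. This proves the upper bounds in Theorem 3.2.2.

### Part III: Sub-optimality of Rules with Too Few Peers

**The case $m+1<1/d$.** We need models of equal norm for which (3.2) is nearly an equality.

- For $\tau=1$, take $h(u)=(1-ru)_+-1/(2r)$ and $g(u)=-h(1-u)$. Then $\langle h,g\rangle=1/(4r^2)$ for $r\ge2$, while $\|h\|^2\sim1/(3r)$.
- For $\tau=2$, take the derivatives of the nonnegative functions $u(1-u)(2\pm\sin ru)/r$. They equal $\pm u(1-u)\cos ru+O(1/r)$. Rescale them to equal norms.

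In both cases $\|h-g\|^2/\|h\|^2\to2\tau$ as $r\to\infty$.

Multiply both models by a small $\eta>0$. Apply Proposition 3.6.4 to the cycle $(h,g)$ with
$$q_1=\tfrac12(f_1^h+f_0^g),\qquad q_2=\tfrac12(f_1^g+f_0^h),\qquad w_1=w_2=\tfrac12(f_0^h+f_0^g).$$
For densities within $O(\eta)$ of 1, $D(q\|f)=(1+O(\eta))\|q-f\|^2/2$. By (3.1), each of the four divergence sums is
$$(1+O(\eta))\big(\|h\|^2+\gamma\|h-g\|^2\big)/8.$$
Both Chernoff informations are $(1+O(\eta))\|h\|^2/8$. Letting $\eta\to0$ and then $r\to\infty$ gives $\Delta\ge-2\tau\gamma=\sigma$ in both designs.

**The case $m+1=1/d$.** Let $\varphi(u)=1/2-u$. Choose a nonzero smooth $\psi$ supported in $(1/2,1)$, orthogonal to $1$ and $\varphi$, with $|\psi'|\le1/2$. For bounded $x$, the functions
$$h=\varepsilon(\varphi+\psi),\qquad g=\varepsilon(1+x\varepsilon)(\varphi-\psi)$$
belong to $\mathcal M_1(\varepsilon)$. Write $B=B_{1/2}$ and
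$$\Psi(h,g)=B(f_1^h,f_0^g)+mB(f_0^h,f_0^g)-\tfrac12\big(C(h)+C(g)\big).$$
Then $\Psi(h,g)-\Psi(g,h)=(1-2d)(\|h\|^2-\|g\|^2)/8+O(\varepsilon^3)$. By the intermediate value theorem, some $x=O(1)$ makes this difference zero.

Now use $C(h)=B(f_1^h,f_0^h)+O(\varepsilon^4)$, $B(f,f')=1-\int\sqrt{ff'}+O(\varepsilon^4)$ and $m=(1-d)/d$. Up to $O(\varepsilon^4)$,
$$\begin{aligned}2\Psi(h,g)&=\int\Big(\sqrt{f_1^h}-\sqrt{f_1^g}\Big)\Big(\sqrt{f_0^h}-\sqrt{f_0^g}\Big)+m\int\Big(\sqrt{f_0^h}-\sqrt{f_0^g}\Big)^2\\&=\frac{d(1-d)}{16}\int(h-g)^2(h+g)=\frac{d(1-d)}2\,\varepsilon^3\int\psi^2\varphi.\end{aligned}$$
Since $\varphi<0$ on the support of $\psi$, we get $\Psi(h,g)=\Psi(g,h)\le-c\varepsilon^3$.

Take $w\propto\sqrt{f_0^hf_0^g}$ and $q^s\propto(f_1^h)^s(f_0^g)^{1-s}$. For the step from $h$ to $g$, the two excesses $I-C(h)$ and $I'-C(g)$ have average
$$\Psi(h,g)+D(q^s\|q^{1/2}).$$
Their difference is $O(\varepsilon^3)$ at $s=1/2$. Its derivative in $s$ is $-\mathrm{Var}_{q^s}\log(f_1^h/f_0^g)\le-c\varepsilon^2$. The two excesses therefore agree at some $s=1/2+O(\varepsilon)$, where $D(q^s\|q^{1/2})=O(\varepsilon^4)$. Both are then at most $-c\varepsilon^3$.

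The step from $g$ to $h$ is symmetric and uses the same $w$. Since $C(h),C(g)\le A\varepsilon^2$, Proposition 3.6.4 gives $\Delta\ge c\varepsilon$ in both designs.

**Neighbours, for every $m$.** We construct a closed curve of models along which $\Omega$ is everywhere positive. This argument needs only $d<1/2$.

Let $P_1=1-2u$, $P_2$ and $P_3$ be the Legendre polynomials on $[0,1]$. Consider
$$k=\varepsilon\varphi_r,\qquad\varphi_r=r_1P_1+r_2P_2+r_3P_3,$$
for $r$ in a small fixed neighbourhood of $r^0=(1/2,0,0)$. These functions belong to $\mathcal M_1(\varepsilon)$. Define
$$z_1=\varepsilon^{-2}V(\theta_k,k),\qquad z_2=\varepsilon^{-3}(\partial_\theta V)(\theta_k,k),\qquad z_3=\varepsilon^{-1}(\theta_k-\tfrac12).$$
By the chain rule,
$$\langle\mathrm dk,v_{\theta_k}(k)\rangle=\varepsilon^2\big(\mathrm dz_1-\varepsilon^2z_2\,\mathrm dz_3\big).\tag{3.8}$$

**Lemma 3.6.6.** *The $z_i$ extend smoothly in $(\varepsilon,r)$ to $\varepsilon=0$, where $z_1=\|\varphi_r\|^2/2$. Moreover,*
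$$\det(\partial z/\partial r)=\varepsilon\big(\mathcal D(r)+O(\varepsilon)\big),$$
*with $\mathcal D$ continuous and $\mathcal D(r^0)\ne0$.*

The proof is in Section A.3. Use $(z_1,r_2,r_3)$ as coordinates. In the plane $z_1=z^0:=\|\varphi_{r^0}\|^2/2$, take a small fixed circle about $(r_2,r_3)=(0,0)$, parametrized by $s\in\mathbb R/\mathbb Z$. Let $j(s)=z_2\dot z_3$ along this circle. By Lemma 3.6.6 and Green's theorem, one orientation gives
$$\int_0^1j=-\bar\jmath,\qquad c\varepsilon\le\bar\jmath\le A\varepsilon.$$

Lift the circle by setting
$$z_1(s)=z^0+\varepsilon^2\int_0^s(j+\bar\jmath).$$
The result is a smooth closed curve $k_s$, with $\dot k_s$ and $\ddot k_s$ of size $O(\varepsilon)$ in the supremum norm. Along it, $z_2\dot z_3=j+O(\varepsilon^2)$. By (3.8), $\langle\dot k_s,v_{\theta_{k_s}}(k_s)\rangle=\varepsilon^4\bar\jmath+O(\varepsilon^6)$. Hence
$$\Omega_{k_s}(\dot k_s)\ge c\varepsilon^5\quad\text{for every }s.\tag{3.9}$$

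Put $h_l=k_{l/L}$. For step $l$, let $k=k_{(l+1/2)/L}$, let $w_l=f_0^k$, and take $q_l$ as in Lemma 3.6.5(d). Then
$$h_l-k=-\frac{\dot k}{2L}+O(\varepsilon/L^2),\qquad h_{l+1}-k=\frac{\dot k}{2L}+O(\varepsilon/L^2).$$
Lemma 3.6.5(d) and (3.9) give
$$\max\{I_l-C(h_l),\ I_l'-C(h_{l+1})\}\le-\frac{c\varepsilon^5}L+\frac{A(m+1)\varepsilon^2}{L^2}.$$
Choose $L$ to be a sufficiently large constant multiple of $(m+1)/\varepsilon^3$, rounded up. The right side is then at most $-c\varepsilon^8/(m+1)$. Proposition 3.6.4 yields
$$\Delta_{\rm nb}\ge c\,\varepsilon^6/(m+1).$$

This completes the proof of Theorem 3.2.1. The class $\mathcal N(K)$ contains $\mathcal M_1(\varepsilon)$ for a fixed small $\varepsilon$, so the lower bound in Theorem 3.2.2 follows too. ∎

# Chapter 4. Conclusion

Under the assumptions of our theorems, the optimal exponent does not require learning from all genes. A finite shared panel suffices, and for weak signals its minimal size is $\lfloor1/d\rfloor$. Sharing is essential, since no finite number of neighbours achieves the same.

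The results concern error exponents in the iterated limit of [9]. We have not computed $\varepsilon_0$, and we make no claim about the finite-sample performance of (3.3). For non-monotone models, our upper bounds do not cover strong signals or $d\ge(2-\sqrt2)/4$.

# Appendix A

## A.1 Proof of Lemma 3.6.1

Take genes $1,\dots,r$. Their labels converge to independent Bernoulli$(d)$ variables. Given these labels, their rank vectors in different lists are independent. It therefore suffices to treat $J=1$. Let $U_i$ be the transformed statistics.

Let $\Pi_b$ be the law of $(U_{r+1},\dots,U_n)$ when a uniformly random set of $b=dn+O(r)$ of these genes is DE. Choose one non-DE gene uniformly and redraw its statistic from $f_1^h$. This produces $\Pi_{b+1}$. Given the original labels, the likelihood ratio of the new statistics to the old is the average of $(f_1^h/f_0^h)(U_i)$ over the non-DE genes. It has mean 1 and variance tending to zero. Hence $\Pi_b$ and $\Pi_{b+1}$ are $o(1)$ apart in total variation.

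Up to $o(1)$ in total variation, the first $r$ pairs of labels and statistics are thus ideal and independent of the other statistics. In that approximating law, the conditional probability of labels $(a_i)$ given all the statistics and all the $\Gamma_i$ is
$$\prod_{i\le r}\pi_{a_i}(U_i),\qquad\pi_1=df_1^h,\quad\pi_0=(1-d)f_0^h.$$
By the Glivenko–Cantelli theorem, $X_i-U_i\to0$ in probability. Since the $\pi_a$ are continuous, we may replace $U_i$ by $X_i$ at a cost of $o(1)$.

Finally, the ranks of the $r$ genes are uniform over distinct $r$-tuples. So $(X_1,\dots,X_r)$ converges in total variation to the uniform law on $[0,1]^r$. ∎

## A.2 Proof of Lemma 3.6.5

**(a)** Cartwright and Field [2] proved that, for numbers in $[l,u]\subset(0,\infty)$, the weighted arithmetic mean exceeds the weighted geometric mean by an amount between $\mathrm{Var}/(2u)$ and $\mathrm{Var}/(2l)$. Here $\mathrm{Var}$ is the weighted variance. Apply this pointwise and integrate. With $Z=\int\prod\phi_i^{\pi_i}$, conclude by $1-Z\le-\log Z\le(1-Z)/Z$.

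**(b)** By (a), $B_\theta(f_1^k,f_0^k)$ is comparable to $\theta(1-\theta)\|k\|^2$. Thus $\theta_k\in[c,1-c]$. Put
$$\zeta(\theta,x)=\partial_\theta\big[f_1^\theta f_0^{1-\theta}-\theta f_1-(1-\theta)f_0\big]=(\theta-\tfrac12)x^2+\zeta_3(\theta)x^3+O(x^4).$$
The equation $\int\zeta(\theta_k,k)=0$ gives the expansion, with $c_0=-\zeta_3(1/2)$.

The last inequality is immediate if $\|h-k\|\ge\|k\|/2$. Otherwise all norms along the segment from $k$ to $h$ are comparable to $\|k\|$. Differentiate implicitly along it:
$$\mathrm d\theta_k=-\frac{\langle\mathrm dk,\partial_x\zeta(\theta_k,k)\rangle}{\int\partial_\theta\zeta(\theta_k,k)}.\tag{A.1}$$
Here $|\partial_x\zeta|\le A\varepsilon|x|$ and $\partial_\theta\zeta=f_1^\theta f_0^{1-\theta}\log^2(f_1/f_0)\ge cx^2$. The claim follows.

**(c)** Hold $\theta=\theta_k$ fixed and let $b(h,g)=B_\theta(f_1^h,f_0^g)$. With $q$ as in (d), put
$$\alpha_1=(1-d)\int q\delta/f_1^k,\qquad\alpha_0=d\int q\delta/f_0^k.$$
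Since $(1-d)f_0+df_1=1$, we have $\alpha_0+\alpha_1=-e^{C(k)}\Omega_k(\delta)$.

At $(k,k)$, the derivatives of $b$ in directions $(\delta,0)$ and $(0,\delta)$ are $-\theta\alpha_1$ and $(1-\theta)\alpha_0$. Write $b=-\log Z$, so that $b''=-Z''/Z+(Z'/Z)^2$. In a mean-zero direction $(\delta_1,\delta_2)$, at any point in the permitted range,
$$b''=\tfrac14\|(1-d)\delta_1+d\delta_2\|^2+O(\varepsilon)\big(\|\delta_1\|^2+\|\delta_2\|^2\big).$$
Taylor's formula gives
$$b(h,g)-\theta b(h,h)-(1-\theta)b(g,g)=-2\theta(1-\theta)(\alpha_0+\alpha_1)-\tfrac12d(1-d)\|\delta\|^2+O(\varepsilon\|\delta\|^2).$$
Finally, by (b),
$$0\le C(h)-b(h,h)\le A\|h\|^2|\theta_h-\theta|^2\le A\varepsilon^2\|\delta\|^2,$$
and likewise for $g$.

**(d)** Now let $\delta=h-k$. Stationarity of $\theta_k$ gives $D(q\|f_1^k)=D(q\|f_0^k)=C(k)$. Up to $O(\|\delta\|^2)$,
$$D(q\|f_1^h)=C(k)-\alpha_1,\qquad D(q\|f_0^h)=C(k)+\alpha_0,$$
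$$C(h)\ge b(h,h)=C(k)-\theta\alpha_1+(1-\theta)\alpha_0.$$
Subtracting gives both inequalities. ∎

## A.3 Proof of Lemma 3.6.6

The function $\varepsilon^{-2}\int\zeta(\theta,\varepsilon\varphi_r)$ is smooth and equals $(\theta-\frac12)\|\varphi_r\|^2$ at $\varepsilon=0$. The implicit function theorem shows that $z_3$ is smooth. The claims about $z_1$ and $z_2$ follow from $v_\theta(x)=x+O(x^2)$.

Let $F_1=v_\theta$, $F_2=\partial_\theta v_\theta$ and $F_3=\partial_x\zeta$, evaluated at $\theta=\theta_k$. All three vanish at $x=0$. Modulo $\mathrm d\theta_k$, the differentials of $V$ and $\partial_\theta V$ are $\langle\mathrm dk,F_1(k)\rangle$ and $\langle\mathrm dk,F_2(k)\rangle$. By (A.1),
$$\varepsilon^6\det\frac{\partial z}{\partial r}=-\frac{\det\big[\langle\varepsilon P_i,F_j(\varepsilon\varphi_r)\rangle\big]_{i,j\le3}}{\varepsilon^2\|\varphi_r\|^2(1+O(\varepsilon))}.$$

Let $\mathsf F$ be the matrix of coefficients of $x,x^2,x^3$ in $F_1,F_2,F_3$ at $\theta=1/2$. By multilinearity, the numerator is
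$$\varepsilon^9\Big(\det\mathsf F\cdot\det\big[\langle P_i,\varphi_r^l\rangle\big]_{i,l\le3}+O(\varepsilon)\Big).$$
At $r^0$ the second matrix is triangular with nonzero diagonal. It remains to show that $\det\mathsf F\ne0$. Equivalently, the Wronskian of $1,F_1,F_2,F_3$ at $x=0$ must be nonzero.

Put $p=df_1$, $\ell=\log(f_1/f_0)$ and $e=e_{1/2}$. Direct differentiation gives $\partial_\theta e_\theta=e_\theta\ell$ and, at $\theta=1/2$,
$$F_3=e\big(1+(\tfrac12-p)\ell\big)-1.$$
The four functions are therefore an invertible linear transform of $1,\ e,\ e\ell,\ ep\ell$.

Divide by $e$ and change variable to $s=\frac12\log\frac p{1-p}$, with $s_0$ corresponding to $x=0$. These operations preserve nonvanishing of the Wronskian. We have
$$1/e\propto\operatorname{sech}s,\qquad\ell=2(s-s_0),\qquad p=\tfrac12(1+\tanh s).$$
So it suffices to consider $1,\ s,\ \operatorname{sech}s,\ (s-s_0)\tanh s$. With $T=\tanh s_0=2d-1$, their Wronskian at $s_0$ is
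$$(1-T^2)\operatorname{sech}s_0\cdot\det\begin{pmatrix}2T^2-1&2\\5T-6T^3&-6T\end{pmatrix}=-4T(1-T^2)\operatorname{sech}s_0.$$
This is nonzero because $0<d<1/2$. ∎
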